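\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\g}{{\mathfrak g}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Forbidden products in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A product of two matrices is forbidden in dimension $d$ if it is never the unique spectrum maximizing product of a pair of $d\times d$ matrices. Vladimirov found such a product for real $2\times 2$ matrices, while his tests in dimension $3$ gave no candidates. We prove that forbidden products exist in every dimension, for real and for complex matrices, and that their number grows exponentially with the length once the length is large enough. Whenever one of our products attains the joint spectral radius, infinitely many other primitive products attain it too. The proof gives no bound on the length of the shortest forbidden product. We also prove that there are no forbidden patterns for $d\ge 4$: every binary word is a factor of the unique spectrum maximizing product of some pair of real $4\times 4$ matrices.
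\end{abstract}

\maketitle

\section{Joint spectral radius}

Let $A$ and $B$ be complex $d\times d$ matrices. To a word $w$ on the alphabet $\{1,2\}$ we assign the product $P(w)$ in which $1$ is read as $A$ and $2$ is read as $B$. We write $|w|$ for the length of $w$ and $\rho$ for the spectral radius. By the theorem of Berger and Wang \cite{BW}, the \emph{joint spectral radius} of the pair \cite{RS,Jun} equals
$$
\rho(\{A,B\})=\sup_{|w|\ge 1}\rho(P(w))^{1/|w|}.
$$
A word at which the supremum is attained is a \emph{spectrum maximizing product}, or SMP.

Some ties cannot be avoided. Powers of an SMP are SMPs, so one looks at \emph{primitive} words, those that are not proper powers. Further, two words may be \emph{isospectral}, which means that their products have the same spectrum for all pairs of the given size. Cyclic shifts are an example. The pair $A=B=2I$ shows that isospectral words have equal lengths. We follow the terminology of \cite{Vla}.

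\begin{defi}
A primitive SMP is \emph{unique} if all primitive SMPs of the pair are isospectral to it. A primitive word is \emph{forbidden in dimension $d$} if it is not the unique SMP of any pair of complex $d\times d$ matrices. A word is a \emph{forbidden pattern} in dimension $d$ if all primitive words that contain it as a factor are forbidden in dimension $d$.
\end{defi}

\section{Forbidden words}

Bochi and Laskawiec \cite[Question 5.3]{BL} asked which words are unique SMPs of $2\times 2$ matrices, and Laskawiec \cite{Las} classified the SMPs in several large regions of real pairs. Vladimirov \cite{Vla} proved that $11212122$ is never the unique SMP of a real $2\times 2$ pair. For complex $2\times 2$ pairs he had numerical evidence only. For $3\times 3$ matrices his tests, which covered the words of length up to $16$, produced no candidates at all. It is also folklore that each primitive word is a unique SMP in some dimension that depends on the word, see \cite[Note 1.6]{Las}.

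One may therefore suspect that forbidden words are a peculiarity of the plane, and that some fixed dimension realizes all words. Our main result is that no dimension does.

\begin{thm}\label{T1}
For every $d$ there is a binary word $x$ with the following property. Let
\begin{equation}\label{form}
w=a_1x\,a_2x\cdots a_kx,
\end{equation}
where $k\ge1$ and each $a_i$ is $1$, $2$, or the empty word. If $w$ is an SMP of a pair of complex $d\times d$ matrices, then there is a word $w'\ne w$ of the same length such that every concatenation of copies of $w$ and $w'$ is an SMP of this pair.
\end{thm}

\begin{cor}\label{C1}
A pair of complex $d\times d$ matrices that has an SMP of the form \eqref{form} has infinitely many primitive SMPs. For every $d$ there is $\gamma>1$ such that, for all large $n$, at least $\gamma^n$ primitive words of length $n$ are forbidden in dimension $d$.
\end{cor}

\begin{proof}
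Suppose that infinitely many of the words $w^jw'$ have the same primitive root. Then they are prefixes of $www\cdots$, and $w'=w$, which is false. So there are infinitely many primitive SMPs, and they cannot all have the length of $w$. Thus all primitive words \eqref{form} are forbidden.

For large $n$ put $k=\lceil n/(|x|+1)\rceil$ and $j=n-k|x|$, so that $k-|x|\le j\le k$. Choosing letters for $a_1,\dots,a_j$ and leaving the other $a_i$ empty, we get $2^j$ words of length $n$. By the Fine--Wilf theorem, two proper powers of the same length cannot differ in exactly one letter. Hence at least half of these words are primitive.
\end{proof}

The existence of forbidden patterns was raised in \cite{Vla} for $d=2$. In higher dimensions Theorem \ref{T1} cannot be explained in this way.

\begin{thm}\label{T2}
For every binary word $y$ there are a number $N$ and a pair of real $4\times 4$ matrices whose primitive SMPs are exactly the cyclic shifts of $2y21^N$. Hence there are no forbidden patterns in dimensions $d\ge 4$.
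\end{thm}

We do not estimate the length of $x$, and we do not claim that forbidden words have density one. Forbidden patterns in dimensions $2$ and $3$ are not treated here.

The proof in \cite{Vla} uses Fricke polynomials to compare products that differ by exchanges of $AB$ and $BA$. We keep the idea of an exchange, but apply it to two long words $u,u'$ whose products are extremely close. The effects of such exchanges span a Lie algebra of matrices. In a suitable norm on this algebra they add up almost linearly, and the word $x$ is built so that they point in all directions. By choosing the exchanges one after another we can then imitate any small perturbation from this algebra. Either some perturbation increases the growth rate, which is impossible for an SMP, or all the exchanges lead to exact ties.

Theorem \ref{T1} is proved in Sections \ref{Sb}--\ref{St}, and Theorem \ref{T2} in Section \ref{Sp}. The matrices $P(w)$ act on row vectors, and $\|\cdot\|$ is the Euclidean operator norm.

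\section{Bounded pairs}\label{Sb}

Let $\mathcal K$ be the compact set of pairs of real $d\times d$ matrices such that $\|P(z)\|\le d$ for all words $z$. It suffices to prove Theorem \ref{T1}, for each $d$, for pairs from $\mathcal K$ with $\rho(P(w))=1$.

Indeed, if the joint spectral radius is zero, then all words are SMPs. Otherwise we scale it to $1$, regard complex matrices as real matrices of twice the size, and bring the pair to a block triangular form with irreducible diagonal blocks. In one of these blocks $\rho(P(w))=1$, and each SMP of this block is an SMP of the whole pair. An irreducible pair with joint spectral radius $1$ does not expand some norm \cite{Bar,Jun}. By John's ellipsoid theorem it is conjugate to a pair whose products are bounded by the square root of the dimension. It remains to pad the matrices with zeros.

We will often use the following remark. Suppose that all products of some matrices have norm at most $K\ge1$, and change each matrix by at most $\varepsilon$ in norm. Expanding a product of $n$ factors, we see that it changes by at most
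\begin{equation}\label{pert}
K\bigl((1+K\varepsilon)^n-1\bigr).
\end{equation}

\section{Close words}

Put $q=2d^2$. The next lemma is a local and elementary relative of the almost laws for unitary groups \cite{Thom}.

\begin{lem}\label{Lclose}
For large $m$ there is a set $\mathcal D_m$ of at most $m^{q+1}$ pairs $(u,u')$ of distinct words of length $m$ with the following property. For each point of $\mathcal K$ there is $(u,u')\in\mathcal D_m$ such that
\begin{equation}\label{close}
\|P(u)-P(u')\|\le \exp\bigl(-m^{1/(q+3)}\bigr)
\end{equation}
on the complex polydisc of radius $1/(4m)$ around this point.
\end{lem}

\begin{proof}
Cover $\mathcal K$ by $O(m^q)$ polydiscs of radius $1/(4m)$ with centers in $\mathcal K$, and fix a center. By \eqref{pert}, the products of length $m$ are bounded, independently of $m$, on the concentric polydisc of radius $1/m$. We rescale it to the unit polydisc. The Taylor coefficients of the entries of these products are then bounded too.

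Let $k=\lfloor m^{1/(q+2)}\rfloor$. For each word, record with accuracy $2^{-k}$ the coefficients of degree less than $k$ in each variable. There are $2^{O(k^{q+1})}<2^m$ possible records, so two distinct words have the same record. Their products differ by $O(2^{-k})$ on the polydisc of half the radius. One such pair for each center gives $\mathcal D_m$.
\end{proof}

\section{Construction of the word}

Let $m$ be large and $\ell=\lfloor\log\log m\rfloor$. Consider the words of length at most $\ell$ on the alphabet $\{1,2,3,4\}$, including the empty word. Write down, one after another, all sequences of $\ell$ such words. Make one copy of the resulting list for each $(u,u')\in\mathcal D_m$, and in this copy read $3$ as $u$ and $4$ as $u'$. Join all the copies and put the empty word in front. We obtain a list of binary words
$$
y_1,y_2,\dots,y_J,\qquad J\le m^{q+2},\quad |y_j|\le \ell m,
$$
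where $y_1$ is empty. We call them \emph{inserts}. Now define
$$
x_0=1,\qquad N_s=(m|x_s|)^{\ell},\qquad
x_{s+1}=y_1x_s^{N_s}\,y_2x_s^{N_s}\cdots y_Jx_s^{N_s}.
$$
For large $m$ we have
\begin{equation}\label{sizes}
N_s\le |x_{s+1}|\le N_s^2,\qquad \log|x_{2d}|\le(\log m)^2.
\end{equation}
We will show that $x=x_{2d}$ has the required property for all large $m$.

\section{Reduced problem}

Suppose the contrary. Then for infinitely many $m$ there are a pair from $\mathcal K$ and a word $w$ of the form \eqref{form}, with $\rho(P(w))=1$, for which no $w'$ exists. Up to the end of Section \ref{St} we let $m\to\infty$ along this sequence, and we pass to subsequences when needed. The word ``bounded'' and the symbols $O$, $o$ refer to this limit. The estimates are uniform in the words that occur in them.

If $z$ is a factor of $z'$, then each singular value of $P(z')$ is at most $d^2$ times the corresponding singular value of $P(z)$. We may assume that each $P(x_s)$, $s\le 2d$, converges to a matrix of some rank $r_s$. Then $d\ge r_0\ge\dots\ge r_{2d}\ge1$, where the last inequality holds since $x_{2d}$ is a factor of $w$. Fix $s\le 2d-2$ such that $r_s=r_{s+2}$, and call this rank $r$. Then
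\begin{equation}\label{sing}
\begin{gathered}
\text{the $r$th singular value of $P(z)$ is bounded away from zero}\\
\text{for all factors $z$ of $x_{s+2}$.}
\end{gathered}
\end{equation}

This applies to $x_s^2$. So the limit of $P(x_s)$ has the same rank as its square, and it is similar to $V\oplus0$ with an invertible $r\times r$ matrix $V$. The corresponding spectral projections of $P(x_s)$ converge. After conjugating our pairs by real matrices that tend to an invertible limit, we may assume that $P(x_s)$ is block diagonal and tends to $V\oplus 0$. All products remain bounded. If $r=d$, the second block is absent. Put
$$
t=x_s^{N_s},\qquad v=x_{s+1},\qquad N=N_{s+1},\qquad \Lambda=|v|.
$$

We say that a quantity is \emph{moderate} if it is $O(\Lambda^c)$ for some $c$, and \emph{negligible} if it is $O(\Lambda^{-c})$ for every $c$. A statement about a moderate variable is meant to hold uniformly for its values up to $\Lambda^c$, for each fixed $c$. By \eqref{sizes}, the numbers $2^{-N_s}$, $1/N$, and the right side of \eqref{close} are negligible.

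Take the words $u,u'$ that Lemma \ref{Lclose} assigns to our pair. From now on, the inserts that were made with these two words are written with the letters $3$ and $4$. The other inserts and the word $t$ stay binary. A \emph{variant} $\tilde z$ of a word $z$ on four letters is obtained by switching some letters $3$ to $4$ and some letters $4$ to $3$, possibly none. Distinct variants spell distinct binary words of the same length. A variant of an insert is an insert.

We need three kinds of words.
\begin{itemize}
\item A \emph{block} is a word $yt$, where $y$ is an insert. For every insert $y$, the word $yv=(yt)(y_2t)\cdots(y_Jt)$ consists of $J$ blocks.
\item A \emph{segment} is a concatenation of consecutive blocks of a variant of some $yv$. Its length is at most $2\Lambda$.
\item A \emph{history} is the word $t$ followed by any number of blocks, possibly none.
\end{itemize}
By construction, $w$ is a concatenation of words $yv^N$, where $y$ is an insert.

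For a word $z$ on four letters we regard $P(z)$ as a polynomial function of four matrices $\theta=(A_1,A_2,A_3,A_4)\in\CC^{4d^2}$. Our pair gives the point
$$
\theta_m=(A,B,P(u),P(u')).
$$
We may assume that $\theta_m$ tends to a point $p$. Put $\Delta=A_3-A_4$, so that $\Delta(\theta_m)$ is negligible and $\Delta(p)=0$. Let $\BB$ be the complex ball of radius $\Lambda^{-2}$ around $\theta_m$. By \eqref{pert}, the products of length at most $2\Lambda$ vary by $o(1)$ on $\BB$. By Lemma \ref{Lclose}, the function $P(u)-P(u')$ of $A_1,A_2$ is negligible on the whole of $\BB$.

\section{Corners of products}

Let $C(z)$ be the upper left $r\times r$ corner of $P(z)$. At the point $\theta_m$ the matrix $P(t)$ is block diagonal and its second block is negligible. Hence at $\theta_m$
\begin{equation}\label{corner}
\begin{gathered}
C(tz)=C(t)C(z),\qquad C(zt)=C(z)C(t),\\
P(tzt)-\bigl(C(tzt)\oplus0\bigr)\ \text{ is negligible.}
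\end{gathered}
\end{equation}
Together with \eqref{sing}, this bounds $C(z)^{-1}$ at $\theta_m$ whenever $tzt$ is a factor of $x_{s+2}$. The word $tyvt$ is such a factor for every insert $y$. Passing to a variant of a segment changes its product at $\theta_m$ negligibly. We conclude that
\begin{equation}\label{inv}
C(z)^{\pm1}\ \text{ is bounded on $\BB$ for all inserts and segments $z$,}
\end{equation}
and that $P(b)-P(\tilde b)=o(1)$ on $\BB$ for segments $b$. Each fixed word on four letters is an insert for large $m$. Therefore \emph{all} corners $C(z)$ are invertible at $p$.

The next lemma says that the remote past is quickly forgotten. An invariant splitting of a similar nature was used for bounded cocycles in \cite{Mor}.

\begin{lem}\label{Lhist}
For every history $a$, the corner $C(a)$ is invertible on $\BB$. Write the first $r$ rows of $P(a)$ as $C(a)\,(I\;\,Z(a))$. Then $Z(a)=o(1)$ and $Z(a)-Z(t)$ is negligible on $\BB$. If $m$ is large and fixed and $h$ is a concatenation of blocks, then $Z(th^j)$ converges as $j\to\infty$.
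\end{lem}

\begin{proof}
Right multiplication by a matrix with blocks $M_{ij}$ transforms $Z$ by the rule
$$
Z\mapsto (M_{11}+ZM_{21})^{-1}(M_{12}+ZM_{22}),
$$
and multiplies the corner by $M_{11}+ZM_{21}$. By \eqref{inv}, there is a fixed $\varepsilon>0$ such that the map of each insert is defined for $\|Z\|\le\varepsilon$, with bounded values and a bounded Lipschitz constant. On $\BB$ we have $P(x_s)=(V\oplus0)+o(1)$. So the map of $x_s$ is defined on any fixed ball, and there its values and its Lipschitz constant are $o(1)$. Hence each block contracts the ball $\|Z\|\le\varepsilon$ into itself. Its values are $o(1)$ and lie within $O(2^{-N_s})$ of $Z(t)$.
\end{proof}

For a history $a$ and a concatenation of blocks $h$, put
\begin{equation}\label{Phi}
\Phi(a,h)=C(a)^{-1}C(ah)=(I\;\,Z(a))\,P(h)\,(I\;\,0)^{T}.
\end{equation}
Then $\Phi(a,hh')=\Phi(a,h)\Phi(ah,h')$. If $b$ is a segment, then on $\BB$ the matrices $\Phi(a,b)^{\pm1}$ are bounded and $\Phi(a,b)-\Phi(t,b)$ is negligible. At $\theta_m$ we have $\Phi(t,b)=C(b)$.

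\section{Logarithms of switchings}

The effect of a switching may be far smaller than the errors in Lemma \ref{Lhist}, and of very different sizes in different directions. So we have to measure errors in a norm that is defined by the switchings themselves.

Let $\Gamma$ be the group of matrix valued rational functions of $\theta$ generated by all corners $C(z)$. Let $\Gamma_0$ be its normal subgroup generated by all quotients $C(z)^{-1}C(\tilde z)$. Elements of $\Gamma$ are regular at $p$, and elements of $\Gamma_0$ equal $I$ on the subspace $\Delta=0$. Matrix logarithms are always given by the power series around $I$.

Over the ring of holomorphic germs at $p$, let $\mathcal M$ be the module generated by the matrix germs
\begin{equation}\label{gens}
g^{-1}\log\bigl(C(z)^{-1}C(\tilde z)\bigr)\,g,\qquad g\in\Gamma.
\end{equation}
It is not zero, as the example $z=3$, $\tilde z=4$ shows. The ring is Noetherian, so finitely many germs $Y_i=\log G_i$ of the form \eqref{gens} generate $\mathcal M$. They do not depend on $m$.

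The module $\mathcal M$ is invariant under conjugation by $\Gamma$, and by Krull's theorem it is closed in the topology of formal power series. The commutator with $Y_i$ is, up to sign, the logarithm of the conjugation by $G_i$, and $Y_i(p)=0$. Hence $\mathcal M$ is closed under commutators. By the Baker--Campbell--Hausdorff formula,
\begin{equation}\label{member}
\log G\in\mathcal M\quad\text{for all }G\in\Gamma_0.
\end{equation}

Let $\g$ be the real span of the real matrices $Y_i(\theta_m)$. We may assume that $D=\dim\g$ does not depend on $m$. Consider the norm on $\g$ whose unit ball is the convex hull of the points $\pm Y_i(\theta_m)$. By John's theorem, there is a Euclidean norm $|\cdot|$ on $\g$ that differs from it by a factor of at most $d$. \emph{Vectors in $\g$, operators on $\g$, and functionals on $\g$ are measured in this norm.} Since $Y_i$ vanishes for $\Delta=0$, the ratio $\|Y\|/|Y|$ is negligible for nonzero $Y\in\g$.

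Call $g\in\Gamma$ \emph{regular} if it is a product of factors $C(z)^{\pm1}$ with each $C(z)$ invertible throughout $\BB$. Call $G\in\Gamma_0$ \emph{admissible} if it is regular and $\|G-I\|\le1/2$ on $\BB$. The following estimate is in the spirit of the Bernstein inequalities that come from Bautin ideals \cite{FY}. Note that it does not depend on the lengths of the words involved.

\begin{lem}\label{Ldiv}
There is $c$ such that the following holds for large $m$. If $G,G'$ are admissible and $F=\log G-\log G'$, then
$$
F(\theta_m)\in\g,\qquad |F(\theta_m)|\le\Lambda^c\sup_{\BB}\|F\|.
$$
\end{lem}

\begin{proof}
Let $\xi$ denote a linear functional on $r\times r$ matrices, and let $S$ be the unit sphere of real functionals. By separation of convex sets, it suffices to prove that
\begin{equation}\label{dual}
|\xi(F(\theta_m))|\le\Lambda^c\,\sup_{\BB}\|F\|\,\max_i|\xi(Y_i(\theta_m))|,\qquad \xi\in S.
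\end{equation}

We work in a complex neighborhood of the compact set $\{p\}\times S$ in the space of pairs $(\theta,\xi)$. Let $\mathcal I$ be the ideal generated by the functions $\xi(Y_i(\theta))$, and let $\mathcal J$ be the ideal generated by the entries of $\Delta$. By Hironaka's principalization theorem \cite{Hir,BM}, there is a proper holomorphic map $\pi$ from a complex manifold onto a neighborhood of $\{p\}\times S$ such that the pullback of $\mathcal I\mathcal J$ is locally generated by a monomial. The pullbacks of $\mathcal I$ and $\mathcal J$ are then invertible ideals, so they are locally principal. By unique factorization they are locally generated by monomials too.

Around each point over $\{p\}\times S$, choose a coordinate polydisc, centered at this point, in which the two pullbacks are generated by monomials $\zeta^\alpha$ and $\zeta^{\alpha'}$. We shrink it so that $\pi$ is Lipschitz, $\|\xi\|\le2$, and
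$$
|\zeta^\alpha|=O\bigl(\max_i|\xi(Y_i(\theta))|\bigr),\qquad |\zeta^{\alpha'}|=O(\|\Delta\|).
$$
Finitely many of the concentric polydiscs of half the radius cover the preimage of a neighborhood of $\{p\}\times S$. These data do not depend on $m$ or $F$.

Given $\xi\in S$, lift $(\theta_m,\xi)$ to a point $\zeta^*$ in one of the half polydiscs. Let $\DD$ be the polydisc around $\zeta^*$ of radius $\varrho=\varepsilon\Lambda^{-2}$, where the fixed $\varepsilon>0$ is so small that the $\theta$ component of $\pi$ maps $\DD$ into $\BB$. The function $f=\xi(F)\circ\pi$ is holomorphic on $\DD$. Since $\Delta(\theta_m)$ is negligible, there is an index $k$ with $\alpha'_k>0$ and $|\zeta_k^*|<\varrho$. Thus $\DD$ meets the hyperplane $\zeta_k=0$, and $\Delta\circ\pi$ vanishes on this hyperplane.

We claim that $\zeta^\alpha$ divides $f$ on $\DD$. Let $F_\nu$ be obtained from $F$ by cutting both logarithmic series before the $\nu$th power. Let $R$ be the product of the determinants of all the corners that occur in $G$ and $G'$, counted with multiplicity. It does not vanish on $\BB$, and $R^\nu F_\nu$ is a polynomial. By \eqref{member}, the germ of $\xi(R^\nu F_\nu)$ belongs to $\mathcal I+\mathcal J^\nu$ at each point of $\{p\}\times S$. So each monomial in the Taylor series of its pullback is divisible by $\zeta^\alpha$ or by $\zeta_k^\nu$. This series converges on the whole coordinate polydisc. On $\DD$, the pullback of $F-F_\nu$ is divisible by $\zeta_k^\nu$, because $G$ and $G'$ equal $I$ for $\Delta=0$. Hence for every $\nu$
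$$
f=\zeta^\alpha f'_\nu+\zeta_k^\nu f''_\nu
$$
with $f'_\nu,f''_\nu$ holomorphic on $\DD$.

In particular, $\zeta_k^{\alpha_k}$ divides $f$. Now let $j\ne k$, let $n<\alpha_j$, and suppose that the hyperplane $\zeta_j=0$ meets $\DD$. The restriction of $\partial^nf/\partial\zeta_j^n$ to the intersection is divisible by every power of $\zeta_k$. The intersection is a polydisc that meets $\zeta_k=0$, so the restriction is zero. This proves the claim.

In each coordinate there is a circle around $\zeta_j^*$, of radius $0$ or $\varrho/2$, on which $|\zeta_j|\ge\varrho/4$. The maximum principle for $f/\zeta^\alpha$ on the product of these circles gives
$$
|f(\zeta^*)|\le(4/\varrho)^{|\alpha|}\,|(\zeta^*)^\alpha|\,\sup_{\DD}|f|,
$$
and \eqref{dual} follows.
\end{proof}

\section{Linear approximation}

From now on, functions of $\theta$ are evaluated at $\theta_m$ unless the ball $\BB$ is mentioned. For a segment $b$ and its variant $\tilde b$, put
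$$
H_bY=C(b)^{-1}YC(b),\qquad X(b,\tilde b)=\log\bigl(C(b)^{-1}C(\tilde b)\bigr)=-X(\tilde b,b).
$$

\begin{lem}\label{Llin}
Let $a$ be a history, let $b$ be a segment, and let $\tilde a,\tilde b$ be their variants.
\begin{enumerate}
\item[(i)] $\g$ is a Lie algebra, and $|[Y,Y']|$ is negligible for moderate $Y,Y'\in\g$.
\item[(ii)] Conjugation by $\Phi(a,b)$ preserves $\g$. The operators $H_b^{\pm1}$ on $\g$ are moderate, $X(b,\tilde b)$ is a moderate vector in $\g$, and $H_b-H_{\tilde b}$ is negligible.
\item[(iii)] For moderate $Y\in\g$ we have $e^Y\Phi(\tilde a,\tilde b)=\Phi(a,b)e^{Y'}$, where $Y'\in\g$ and
\begin{equation}\label{rec}
Y'=H_bY+X(b,\tilde b)+\text{a negligible vector}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
On $\BB$ we have $G_i=I+o(1)$. If $g\in\Gamma$ is regular and $g^{\pm1}$ is bounded on $\BB$, then $g^{-1}G_ig$ is admissible, and its logarithm is $g^{-1}Y_ig$. By Lemma \ref{Ldiv}, conjugation by $g(\theta_m)$ is a moderate operator on $\g$. By the same lemma, if two such elements are negligibly close on $\BB$, then so are the two operators.

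In the expression for $G_i$, replace the letters $3$ and $4$ by the binary words $u$ and $u'$. We get a regular element of $\Gamma$ that equals $G_i$ at $\theta_m$ and is negligibly close to $I$ on the whole of $\BB$. So conjugation by $e^{Y_i}$ is an operator on $\g$ negligibly close to the identity. Taking its logarithm, we see that the commutator with $Y_i$ is a negligible operator on $\g$. This proves (i). By the Baker--Campbell--Hausdorff formula, it also follows that
\begin{equation}\label{bch}
\log(e^Ye^{Y'})-Y-Y'\ \text{ is a negligible vector in $\g$ for moderate }Y,Y'\in\g.
\end{equation}

The first paragraph applies to $\Phi(a,b)^{\pm1}$ and $\Phi(t,b)^{\pm1}$. Hence $H_b^{\pm1}$ are moderate, and conjugation by $\Phi(a,b)$ is negligibly close to $H_b$. Next, the functions
$$
\Phi(a,b)^{-1}\Phi(\tilde a,\tilde b)\quad\text{and}\quad\Phi(t,b)^{-1}\Phi(t,\tilde b)
$$
belong to $\Gamma_0$, are admissible, and are negligibly close on $\BB$. At $\theta_m$ the logarithm of the second one is $X(b,\tilde b)$. By Lemma \ref{Ldiv}, this is a moderate vector in $\g$, and the logarithm of the first one differs from it by a negligible vector in $\g$. Now (i) shows that $H_b-H_{\tilde b}$ is negligible, and \eqref{bch} gives (iii).
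\end{proof}

\section{Switchings in all directions}

Here we use the fact that $v$ contains all short sequences of short inserts.

\begin{lem}\label{Ldir}
There is $\mu>0$, with $1/\mu$ moderate, such that for every functional $\xi$ on $\g$ some variant $\tilde v$ of $v$ satisfies $\xi(X(v,\tilde v))\ge\mu|\xi|$.
\end{lem}

\begin{proof}
We may assume that $D\ge1$. Let $\ell_0$ bound the lengths of the words in the expressions \eqref{gens} for the $Y_i$, including the words that occur in $g$. Let $\mathcal B$ be the set of blocks $yt$, where $y$ is a word of length at most $\ell_0$ on four letters. It is divided into classes of variants, and as an abstract partitioned set it does not depend on $m$. By \eqref{corner}, each $Y_i$ has the form $hX(b,\tilde b)$, where $b\in\mathcal B$ and $h$ is a fixed product of operators $H_{b'}^{\pm1}$, $b'\in\mathcal B$. Up to negligible errors, we may use a single operator $H_\beta$ for all blocks of a class $\beta$.

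For a moment, treat the invertible $D\times D$ matrices $H_\beta$, the vectors $X(b,\tilde b)$, and the functional $\xi$ as independent variables. With a sequence of classes $\beta_1,\dots,\beta_k$ we associate the polynomials
$$
\varphi_j(b,\tilde b)=\xi\bigl(H_{\beta_1}\cdots H_{\beta_{j-1}}X(b,\tilde b)\bigr),\qquad b,\tilde b\in\beta_j,\quad 1\le j\le k.
$$
By Hilbert's basis theorem, we can choose the sequence so that their common complex zero set does not shrink when the sequence is prolonged. At a point of this set, the functional $\xi H_{\beta_1}\cdots H_{\beta_k}$ vanishes on the smallest subspace that contains all $X(b,\tilde b)$ and is invariant under all $H_\beta$. This subspace is invariant under the inverses as well, so $\xi$ vanishes on it. By the Nullstellensatz, a power of any given function $\xi(hX(b,\tilde b))$ is a combination of the $\varphi_j$ whose coefficients are polynomials in the entries of $H_\beta^{\pm1}$, $X$, and $\xi$.

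Substitute our data, written in an orthonormal basis of $\g$, and let $|\xi|=1$. The coefficients become moderate, while $\max_i|\xi(Y_i)|\ge1/d$. Hence some $|\varphi_j(b,\tilde b)|$ is at least the inverse of a moderate number. Exchanging $b$ and $\tilde b$ if necessary, we make this value positive.

We must also ensure that the block standing at place $j$ is the right one. Repeat the sequence $\beta_1,\dots,\beta_k$ a fixed number $n$ of times. For $\varepsilon>0$, call a pair $(j,b)$ with $j\le nk$ and $b\in\beta_j$ \emph{good} if $\varphi_j(b,\tilde b)>\varepsilon$ for some $\tilde b$. The operators $H_\beta^{\pm1}$ are moderate. So for our data there is $\varepsilon$, with $1/\varepsilon$ moderate, such that for every unit $\xi$ each of the $n$ repetitions contains a good pair.

Let the variables and $\varepsilon$ take arbitrary real values again. The set of good pairs is determined by the signs of $O(n)$ polynomials of degree $O(n)$ in a fixed number of variables. By Warren's theorem \cite{War}, there are only $n^{O(1)}$ such sets. Choose $b_j\in\beta_j$ uniformly and independently. A given set that has good pairs at $n$ different places contains no $(j,b_j)$ with probability at most $(1-1/|\mathcal B|)^n$. Therefore, for a large fixed $n$, one sequence $b_1,\dots,b_{nk}$ meets all such sets. This sequence does not depend on $m$ or $\xi$.

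For large $m$ we can write $v=v'\,b_{nk}\cdots b_2b_1\,v''$, where $v'$ and $v''$ are segments or empty. Let $\tilde v$ be obtained by replacing $b_j$ with $\tilde b$. A bounded number of applications of \eqref{rec} gives
$$
X(v,\tilde v)=H_{v''}H_{b_1}\cdots H_{b_{j-1}}X(b_j,\tilde b)+\text{a negligible vector}.
$$
It remains to choose $j$ and $\tilde b$ for the normalized functional $\xi H_{v''}$ and to recall that $H_{v''}^{-1}$ is moderate.
\end{proof}

\section{Steering}

Put $H=H_v$.

\begin{lem}\label{Lspec}
The moduli of all eigenvalues of $H$ are negligibly close to $1$.
\end{lem}

\begin{proof}
These eigenvalues are ratios of eigenvalues of $C(v)$. The word $v$ has the form $tzt$, and $\rho(P(v))\le1$. By \eqref{corner} and the H\"older continuity of eigenvalues, $\rho(C(v))$ exceeds $1$ at most negligibly.

By \eqref{sing} and \eqref{corner}, the determinant of $C(tv^{N-1})$ is bounded away from zero. This matrix is $C(t)$ times a product of $N-1$ matrices $\Phi(tv^j,v)$, and each of them is negligibly close to $C(v)$. Since $1/N$ is negligible, $|\det C(v)|$ falls below $1$ at most negligibly. The two bounds give the claim.
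\end{proof}

We can now keep a variant of a long word close to the word itself. The quadratic form in the next proof comes from low gain feedback in control theory \cite{ZDL}.

\begin{lem}\label{Lsteer}
There is $c_0$ such that the following holds for large $m$. Let $a$ be a history, let $\tilde a$ be its variant, and let $Y\in\g$ satisfy $|Y|\le\Lambda^{c_0}+2$. Then there are a variant $\tilde w$ of $w$ and $Y'\in\g$ such that
$$
e^Y\Phi(\tilde a,\tilde w)=\Phi(a,w)e^{Y'},\qquad |Y'|\le\Lambda^{c_0}.
$$
\end{lem}

\begin{proof}
For $D=0$ this follows from Lemma \ref{Llin}, so let $D\ge1$. It suffices to treat a word $yv^N$ in place of $w$. We leave its first segment $yv$ unchanged. After this the vector $Y$ is still moderate. There remain $N-1$ steps of the form
$$
Y\mapsto HY+X(v,\tilde v)+\text{an error},
$$
and at each step we choose $\tilde v$. As long as $Y$ is moderate, the error has norm at most $\mu/2$. Let $M\ge1$ be a moderate upper bound for $|X(v,\tilde v)|+\mu$, and put $\eta_0=\mu^2/(32D^2M^2)$.

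For $0<\eta\le\eta_0$ with $1/\eta$ moderate, define
$$
\Sigma_\eta=\sum_{j\ge1}(1-\eta)^jH^{-j}(H^{-j})^T,\qquad Q=\Sigma_\eta^{-1},\qquad E_\eta(Y)=\langle Y,QY\rangle.
$$
The Schur triangular form gives $\|H^{-j}\|\le(j\Lambda)^{O(1)}\max\{1,\rho(H^{-1})\}^j$. By Lemma \ref{Lspec}, the series converges, and $\Sigma_\eta$ and $d\Sigma_\eta/d\eta$ are moderate. We have
\begin{equation}\label{lyap}
H\Sigma_\eta H^T=(1-\eta)(I+\Sigma_\eta).
\end{equation}
Taking determinants, we get $\det(I+Q)=(1-\eta)^{-D}(\det H)^2\le1+2D\eta$. Hence $\|Q\|\le2D\eta\le1/2$.

Put $\alpha=|QHY|$. From \eqref{lyap} and the inequality $Q\le(I+\Sigma_\eta)^{-1}+Q^2$ we obtain
$$
E_\eta(HY)\le(1-\eta)E_\eta(Y)+\alpha^2.
$$
Also $\alpha^2\le\|Q\|E_\eta(HY)$, and therefore $\alpha^2\le4D\eta E_\eta(Y)$. Suppose that $E_\eta(Y)\le8DM^2$. Then $\alpha\le\mu$. By Lemma \ref{Ldir}, we can choose $\tilde v$ with $\langle QHY,X(v,\tilde v)\rangle\le-\mu\alpha$. After this step the value of $E_\eta$ is at most
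$$
(1-\eta)E_\eta(Y)+\alpha^2-\mu\alpha+2D\eta M^2\le(1-\eta)E_\eta(Y)+2D\eta M^2.
$$
So $E_\eta$ never exceeds $8DM^2$. After $\lceil2/\eta\rceil$ steps it is at most $4DM^2$, and it stays so.

We start with $\eta$ so small that $E_\eta(Y)\le2D\eta|Y|^2\le8DM^2$ for the initial vector. This is possible with $1/\eta$ moderate. When $E_\eta$ has dropped to $4DM^2$, we increase $\eta$ slightly and repeat. Since $\Sigma_\eta\ge I$ and its derivative is moderate, the increment can be the inverse of a moderate number and yet so small that $E_\eta$ at most doubles. After a moderate number of steps we have $\eta=\eta_0$ and $E_{\eta_0}(Y)\le4DM^2$, and we keep this bound up to the end. The vector $Y$ is moderate all the time, and there are enough steps because $1/N$ is negligible.

Finally, $|Y'|^2\le4DM^2\|\Sigma_{\eta_0}\|$. This moderate bound does not depend on the initial vector, and it defines $c_0$.
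\end{proof}

\section{Exact ties}\label{St}

We need one general fact about matrix groups.

\begin{lem}\label{Lgroup}
Let $\g$ be a Lie algebra of real matrices, and let $\mathcal G$ be the connected Lie group generated by $\exp\g$. Let $W$ be an invertible real matrix with $W^{-1}\g W=\g$ and $\rho(W)=1$. If $\rho(e^YW)\le1$ for all small $Y\in\g$, then $\rho(W^ng)\ge1$ for all $n\ge1$ and $g\in\mathcal G$.
\end{lem}

\begin{proof}
Group the generalized eigenspaces of $W$ by the moduli of the eigenvalues, in decreasing order, and write matrices in the corresponding block form. The strictly lower, the diagonal, and the strictly upper block matrices form spectral subspaces of the conjugation by $W$. So $\g$ splits into a direct sum $\g_-\oplus\g_0\oplus\g_+$ of matrices of these three kinds.

For small $Y\in\g_0$, the first diagonal block of $e^{\pm Y}W$ has determinant of modulus $\exp(\pm\tr Y_{11})$. Both values are at most $1$, so $\tr Y_{11}=0$. It follows that $\det g_{11}=1$ for $g=e^{Y_-}e^{Y_0}e^{Y_+}$ with $Y_\pm\in\g_\pm$ and $Y_0\in\g_0$. Such elements fill a neighborhood of the identity in $\mathcal G$. By analyticity, $\det g_{11}=1$ on the whole group.

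We have $(W^ng)^j=W^{nj}g'$ with $g'\in\mathcal G$, and the first diagonal block of this matrix has determinant of modulus $1$. Hence the powers of $W^ng$ do not tend to zero.
\end{proof}

Now fix a large $m$. By Lemma \ref{Lhist}, the matrices $W_j=\Phi(tw^j,w)$ converge to a matrix $W$. Their inverses are bounded in $j$, so $W$ is invertible. By Lemma \ref{Llin}, conjugation by $W$ preserves $\g$.

The word $tw^j$ is a factor of $w^{j+1}$, and $\|P(w^{j+1})\|\ge1$. By \eqref{corner}, the matrices $C(tw^j)=C(t)W_0\cdots W_{j-1}$ do not tend to zero. Therefore $\rho(W)\ge1$.

Let $Y\in\g$ and $|Y|\le1$. We claim that for all $j$ and $n$ there is a variant $h$ of $w^n$ such that
$$
\Phi(tw^j,h)=(e^YW_j)(e^YW_{j+1})\cdots(e^YW_{j+n-1})\,e^{Y'},\qquad Y'\in\g,\quad |Y'|\le\Lambda^{c_0}.
$$
For $n=0$ take $Y'=0$. To pass from $n$ to $n+1$, write $e^{Y'}=e^Ye^{Y''}$. Here $|Y''|\le\Lambda^{c_0}+2$ by \eqref{bch}, so Lemma \ref{Lsteer} applies to $Y''$ with $a=tw^{j+n}$ and $\tilde a=tw^jh$. This proves the claim.

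By \eqref{Phi}, the left side is bounded independently of $j$ and $n$, and $e^{Y'}$ is close to $I$. Letting $j\to\infty$, we see that the powers of $e^YW$ are bounded. Thus $\rho(e^YW)\le1$ for $|Y|\le 1$. In particular $\rho(W)=1$, and Lemma \ref{Lgroup} applies.

Finally, let $h$ be an \emph{arbitrary} variant of $w^n$. Applying Lemma \ref{Llin} to one block at a time, we get
$$
\Phi(th^j,h)=\Phi(tw^{nj},w^n)\,g_j,\qquad g_j\in\mathcal G.
$$
As $j\to\infty$, the left side tends to a matrix $\tilde W$, and the first factor on the right tends to $W^n$. Hence $W^ng_j\to\tilde W$, and $\rho(\tilde W)\ge1$ by Lemma \ref{Lgroup}. For $Z=\lim_j Z(th^j)$ we have
$$
(I\;\,Z)\,P(h)=\tilde W\,(I\;\,Z).
$$
So the eigenvalues of $\tilde W$ are eigenvalues of $P(h)$, and $h$ is an SMP.

The word $w$ contains the letter $3$, so it has a variant $w'\ne w$. Every concatenation of copies of $w$ and $w'$ is a variant of a power of $w$, and hence it is an SMP. This contradicts the choice of our sequence. Theorem \ref{T1} is proved. \qed

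\section{Forbidden patterns}\label{Sp}

Here we prove Theorem \ref{T2}. The notation of Sections \ref{Sb}--\ref{St} is no longer in force. The idea is that a long run of the letter $1$ acts almost as a matrix of rank one, and this matrix tests the word that stands between two runs.

Put $z=2y2$. Take two rotations $U_1,U_2$ of $\R^3$ that freely generate a free group \cite{Swi}, and let $U(z')$ be the product that corresponds to a word $z'$. Let $f$ be a unit row vector with $fU_1=f$, and let $e=fU(z)^{-1}$. If an element of the group maps $f$ to $\pm f$, then its square commutes with $U_1$, so the element is a power of $U_1$. Hence $e\ne\pm f$, and
\begin{equation}\label{test}
|\langle eU(z'),f\rangle|<1\quad\text{for every word $z'\ne z$ that ends with $2$.}
\end{equation}

Let $\eta>0$ be small, $\lambda=1-\eta$, $\kappa\in[1/2,2]$, and $L=f^Tf+\lambda(I-f^Tf)$. We define $A$ and $B$ on $\R\times\R^3$ by
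$$
(r,\psi)A=\bigl(r+\eta\langle\psi,f\rangle,\ \lambda\psi LU_1\bigr),\qquad
(r,\psi)B=\bigl(0,\ \lambda(\psi+\kappa re)U_2\bigr).
$$
Then $\rho(A)=1$. The image of $A^kB$ lies in $0\times\R^3$, and on this subspace $A^kB$ acts as
$$
T_k=\lambda L^kU_1^k\bigl(\lambda^kI+\kappa(1-\lambda^k)f^Te\bigr)U_2.
$$
Every word that contains $2$ is a cyclic shift of a concatenation of words $1^k2$. So it suffices to study products of the $T_k$. The \emph{length} of such a product is the length of its word. We call $k$ and $T_k$ \emph{long} if $\lambda^k\le\sqrt\eta$, and \emph{short} otherwise. The constants below depend only on $z$ and on the rotations, unless we say otherwise.

Let us choose $\kappa$. Let $S$ be the product of the $T_k$ that corresponds to the word $y2$. Then $M_k=ST_k$ corresponds to a cyclic shift of $z1^k$. We have $S=U_2^{-1}U(z)+O(\eta)$, so $Sf^T=h^T+O(\eta)$, where $h=eU_2$. Moreover,
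$$
M_k=\lambda Sf^T\bigl(\kappa e+\lambda^k(f-\kappa e)\bigr)U_2+O(\lambda^{2k}).
$$
The main term has rank one. For long $k$ we get
$$
\log\rho(M_k)=\delta-\gamma\lambda^k+O(\lambda^{2k}),
$$
where $\delta=\log\kappa+O(\eta)$ and $\gamma=1-\langle e,f\rangle/\kappa+O(\eta)$ do not depend on $k$. We restrict $\kappa$ to an interval of the form $1+O(\eta)$ at whose ends $\delta$ has opposite signs. Then $\gamma$ is positive and bounded away from zero. Let $N$ be large in terms of $\eta$, and put $\sigma=\gamma\lambda^N|\log\lambda|>0$. By the intermediate value theorem, we can choose $\kappa$ so that
$$
\log\rho(M_N)=\sigma(N+|z|).
$$
We must show that every other product of length $n$, apart from cyclic shifts of powers of $M_N$, has spectral radius less than $\exp(\sigma n)$.

First consider products of the $M_k$ with long $k$. Since $M_N=h^Th+O(\eta)$, a conjugation by a matrix $I+O(\eta)$ makes $M_N$ block diagonal with respect to $h$ and its orthogonal complement. Let $\|\cdot\|_*$ be the operator norm after this conjugation. Then $\|M_N\|_*=\rho(M_N)$. For long $k$, the off-diagonal blocks of $M_k$ are $O(\lambda^{\min(k,N)})$, and its second diagonal block is small. So both $\|M_k\|_*$ and $\rho(M_k)$ equal its first entry up to $O(\lambda^{2\min(k,N)})$. With $\tau=\lambda^{k-N}$ this gives
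\begin{equation}\label{good}
\log\|M_k\|_*-\sigma(k+|z|)=-\gamma\lambda^N(\tau-1-\log\tau)+O\bigl(\lambda^{2\min(k,N)}\bigr).
\end{equation}
The right side is negative for every long $k\ne N$. Indeed, if $\tau\ge4$, the first term is at most $-\gamma\lambda^k/4$, and $\lambda^k\le\sqrt\eta$. If $\tau<4$, the first term is at most $-c(\eta)\lambda^N$ with $c(\eta)>0$, and the error is $O(\lambda^{2N})$. This settles the products of long $M_k$.

Now consider arbitrary products. The matrix $I-f^Te$ is invertible. So the identity
$$
|p\psi+(1-p)\psi'|^2=p|\psi|^2+(1-p)|\psi'|^2-p(1-p)|\psi-\psi'|^2,
$$
applied with $p=\lambda^k$ and $\psi'=\psi f^Te$, gives
$$
\|T_k\|\le\lambda\bigl(1-cp(1-p)+O(\eta)(1-p)\bigr)
$$
for some $c>0$. It follows that $\|T_k\|\le1+O(\eta)$ for all $k$. It also follows that a product of short factors of length $n$ has norm at most
\begin{equation}\label{short}
\exp\bigl(-c'\min\{\eta n,\sqrt\eta\}\bigr),\qquad c'>0.
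\end{equation}
This settles the products without long factors.

After a cyclic shift, any other product splits into \emph{units}. A unit consists of some short factors, possibly none, followed by one long factor. We call it \emph{good} if its short factors spell $y2$, and \emph{bad} otherwise. Choose a constant $K>0$ such that every unit has norm at most $\exp(K\eta)$ and $\|\cdot\|\le \exp(K\eta)\|\cdot\|_*$.

We claim that any unit followed by a bad unit has norm at most $\exp(-3K\eta)$. If the short part of the bad unit is longer than a suitable constant, this follows from \eqref{short}. Otherwise there are finitely many choices for the word of this part. As $\eta\to0$, its product with the two adjacent long factors tends uniformly to $\langle eU(z'),f\rangle f^TeU_2$, where $z'\ne z$ ends with $2$. By \eqref{test}, this limit has norm less than $1$. The claim follows for small $\eta$.

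If all units of a product are bad, we split its square into pairs of units and see that the spectral radius is less than $1$. Suppose that units of both kinds occur, and read the product cyclically. Join each maximal string of bad units with the good unit before it. Splitting such a group into pairs, with at most one unit left over, we bound its norm by $\exp(-2K\eta)$. By \eqref{good}, a string of good units of length $n'$ between two consecutive groups has norm at most $\exp(K\eta+\sigma n')$. Hence a cyclic shift of the whole product, of length $n$, has norm less than $\exp(\sigma n)$.

Thus the joint spectral radius is $\exp\sigma>\rho(A)$, and it is attained only by the cyclic shifts of $z1^N$ and their powers. The word $z1^N$ is primitive for large $N$. For $d>4$ we pad the matrices with zeros. Theorem \ref{T2} is proved. \qed

\end{document}
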